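\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{Exact Conditions for Global Stability in a Circadian Model with Saturation and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines when Goldbeter's circadian model is globally stable for
all delays in its feedback loop. For arbitrary positive constants and Hill
exponent $n>1$, solutions are bounded exactly when an equilibrium exists, and
the equilibrium is globally asymptotically stable for all delays exactly when
its loop gain is at most one. With Goldbeter's constants, this means that the
transcription rate is at most $v^*\approx0.497$. For rates sufficiently close
to $v^*$, global stability extends past the small-gain range, up to and
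including the delay at which the linearization loses stability. When the delay
is positive and the equilibrium is linearly unstable, all solutions outside a
nowhere dense set approach periodic orbits. This covers Goldbeter's own rate
$0.76$.
\end{abstract}

\section{Introduction}

Goldbeter's model \cite{Gol} explains the circadian rhythm of {\em
Drosophila\/} by one negative feedback loop: the protein PER is phosphorylated
twice, enters the nucleus, and there represses its own gene. Angeli and Sontag
\cite{AS03} split the model into two monotone subsystems. Their main theorem
gives four inequalities under which the protein subsystem, with a constant
input, has a globally asymptotically stable (GAS) equilibrium. Together with
the small-gain theorem of \cite{ASmon} and a graphical test, it yields global
stability under arbitrary delays at the transcription rate $v_s=0.4$. The
approach requires that the mRNA eventually supply less protein than can be
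degraded. This confines it to $v_s\le0.54$, whereas Goldbeter used $v_s=0.76$.

In this note, we remove these restrictions and obtain conditions that are
necessary as well as sufficient. We work with reversible chains of any length,
with degradation allowed at every site.
\begin{itemize}
\item For increasing rates, Theorem~\ref{open} gives the exact form of the main
theorem of \cite{AS03}, and describes the output of an overloaded chain.
\item For smooth rates with bounded slopes, Theorem~\ref{bounded} shows that
the closed loop has bounded solutions if and only if it has an equilibrium,
whatever the delay.
\item Under an additional sign condition on Schwarzian derivatives, satisfied
by Michaelis--Menten rates and Hill repression with $n>1$, Theorem~\ref{gain}
shows that the equilibrium is GAS for all delays if and only if its loop gain
$G$ is at most one.
\item Under the same conditions, and for transcription rates close to one at
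which $G=1$, Theorem~\ref{beyond} finds the exact set of delays for which the
equilibrium is GAS. It is the set on which no characteristic root has positive
real part.
\item Under the hypotheses of Theorem~\ref{bounded}, if the delay is positive
and some root has positive real part, then generic solutions approach periodic
orbits (Theorem~\ref{osc}).
\end{itemize}
The neighborhood in Theorem~\ref{beyond} is not explicit. In particular, we do
not settle global stability of the undelayed model all the way up to its Hopf
bifurcation, which lies near $v_s=0.638$.

The later paper \cite{AS08} extends the theorem of \cite{AS03} to longer
chains, keeping the restrictions on saturation levels. It obtains a periodic
orbit for some delay when $G>1$, and conjectures that almost all solutions of
the circadian model then approach a periodic orbit. Theorem~\ref{osc} proves
this at every positive delay for which the equilibrium is linearly unstable.
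Sufficient conditions for global stability without delay are given in
\cite{WLS}. The use of Schwarzian derivatives in feedback loops goes back to
Allwright \cite{All}. Enciso \cite{Enc} proved the analogue of
Theorem~\ref{gain} for one-directional cycles with linear decay. The closest
result to Theorem~\ref{beyond} that we know is \cite{LTT}. It concerns a scalar
equation, and gives global stability for delays below a small multiple of
$(G-1)^{-1/8}$, while linear stability is lost only at delays of order
$(G-1)^{-1/2}$. Other borrowed ideas are credited where they are used.

Vector inequalities are componentwise, $|x|=\sum_i|x_i|$, and $e_j$ is the
$j$th unit vector. The value of a monotone function at an endpoint of its
domain means its limit there.

\section{The Model}

With a constant delay $\tau\ge0$, Goldbeter's equations are
\begin{align*}
\dot M&=\frac{v_sK_I^n}{K_I^n+P_N(t-\tau)^n}-\frac{v_mM}{k_m+M},\\
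\dot P_0&=k_sM-\frac{V_1P_0}{K_1+P_0}+\frac{V_2P_1}{K_2+P_1},\\
\dot P_1&=\frac{V_1P_0}{K_1+P_0}-\frac{V_2P_1}{K_2+P_1}
 -\frac{V_3P_1}{K_3+P_1}+\frac{V_4P_2}{K_4+P_2},\\
\dot P_2&=\frac{V_3P_1}{K_3+P_1}-\frac{V_4P_2}{K_4+P_2}-k_1P_2+k_2P_N
 -\frac{v_dP_2}{k_d+P_2},\\
\dot P_N&=k_1P_2-k_2P_N.
\end{align*}
Here $M$ is mRNA, $P_i$ is PER with $i$ phosphate groups, and $P_N$ is nuclear
PER. A further delay in translation can be merged into $\tau$ by shifting time
in $M$. Apart from $v_s$, Goldbeter's constants are:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$v_m$&$k_m$&$k_s$&$v_d$&$k_d$&$k_1$&$k_2$\\
0.65&0.5&0.38&0.95&0.2&1.9&1.3\\
\hline
$V_1$&$V_2$&$V_3$&$V_4$&$K_1,\dots,K_4$&$K_I$&$n$\\
3.2&1.58&5&2.5&2&1&4\\
\hline
\end{tabular}
\end{center}
These values are used only in Section~\ref{numbers}. The theorems concern the
following more general pair of systems.

\subsubsection*{PER System}

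The state is $x=(x_0,\dots,x_N)\ge0$ with $N\ge1$, the input is $c\ge0$, and
the output is $x_N$. The equations are
\begin{equation}\label{chain}
\dot x_i=J_{i-1}-J_i-\theta_i(x_i),\qquad 0\le i\le N,
\end{equation}
where $J_{-1}=c$, $J_N=0$, and $J_i=\alpha_i(x_i)-\beta_i(x_{i+1})$ for
$0\le i<N$. We always assume:
\begin{itemize}
\item[(H1)] The $\alpha_i$, the $\beta_i$, and those $\theta_i$ that are not
identically zero are continuous and strictly increasing on $[0,\infty)$, and
vanish at $0$. At least one $\theta_i$ is not identically zero.
\end{itemize}
The system in the main theorem of \cite{AS03} is the case $N=3$, with
degradation of $x_2$ only.

\subsubsection*{mRNA System}

The loop is closed by
\begin{equation}\label{loop}
\dot M(t)=h(x_N(t-\tau))-\mu(M(t)),\qquad c=k_sM,\qquad k_s>0.
\end{equation}
An initial state consists of nonnegative values of $M,x_0,\dots,x_{N-1}$ and a
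nonnegative continuous history of $x_N$ on $[-\tau,0]$. For the closed loop we
assume also:
\begin{itemize}
\item[(H2)] The functions $\alpha_i,\beta_i,\mu,-h$ and the nonzero $\theta_i$
are $C^1$ with bounded derivatives on $[0,\infty)$, and are smooth with
positive derivatives on $(0,\infty)$. Moreover, $\mu(0)=0$ and $h>0$.
\end{itemize}
Theorems~\ref{gain} and~\ref{beyond} need one more hypothesis. Let
$Sf=f'''/f'-\frac32(f''/f')^2$ be the Schwarzian derivative.
\begin{itemize}
\item[(H3)] On $(0,\infty)$ we have $Sh<0$, $S\alpha_i\le0$, $S\beta_i\ge0$,
$S\mu\ge0$, and $S\theta_i\ge0$ for the nonzero $\theta_i$.
\end{itemize}
Linear and Michaelis--Menten rates have zero Schwarzian, and a Hill function
has $Sh(y)=(1-n^2)/(2y^2)$. So Goldbeter's model satisfies (H1)--(H3) for all
positive constants with $n>1$.

\section{Monotonicity and Characteristics}

For Goldbeter's protein equations, the exact condition is as follows.

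\begin{proposition}\label{Popen}
Let all constants be positive, replace $k_sM$ by a constant $c\ge0$, and define
successively
\[
P_2=\frac{k_dc}{v_d-c},\quad F_1=c+\frac{V_4P_2}{K_4+P_2},\quad
P_1=\frac{K_3F_1}{V_3-F_1},\quad F_0=c+\frac{V_2P_1}{K_2+P_1}.
\]
There is a GAS equilibrium if $c<v_d$, $F_1<V_3$ and $F_0<V_1$. Otherwise the
total amount of protein tends to infinity along every solution.
\end{proposition}

The inequalities $c<v_d$, $v_d+V_4<V_3$ and $v_d+V_2<V_1$ of \cite{AS03} imply
these conditions, and the fourth inequality imposed there is not needed.

The proposition is a special case of the next theorem. To state it, we solve
for the equilibria of \eqref{chain} backwards from the output $y$. Put
$X_N(y)=y$, $C_N(y)=0$, and
\begin{equation}\label{rec}
C_{i-1}=C_i+\theta_i(X_i),\qquad
\alpha_{i-1}(X_{i-1})=C_{i-1}+\beta_{i-1}(X_i),
\end{equation}
for $N\ge i\ge0$ in the first equation and $N\ge i\ge1$ in the second. The
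recursion is solvable for $y$ in an interval $[0,y^*)$, where $0<y^*\le\infty$.
The functions $X_i$ and $C:=C_{-1}$ are continuous, strictly increasing, and
vanish at $0$. Also $|X(y)|\to\infty$ as $y\to y^*$, since a finite limit would
solve \eqref{rec} at $y^*$. The equilibria of \eqref{chain} are precisely the
states $X(y)$, with input $C(y)$. Define
\[
c^*=C(y^*),\qquad
k(c)=\begin{cases}C^{-1}(c),&0\le c<c^*,\\ y^*,&c^*\le c\le\infty.\end{cases}
\]

\begin{theorem}\label{open}
Assume (H1).
\begin{itemize}
\item[(a)] For a constant input $c<c^*$, the equilibrium $X(k(c))$ is GAS.
\item[(b)] For a constant input $c\ge c^*$, every solution has $|x(t)|\to\infty$.
\item[(c)] For every continuous input and every solution, as $t\to\infty$,
\[
k(\liminf c)\le\liminf x_N\le\limsup x_N\le k(\limsup c).
\]
\end{itemize}
\end{theorem}

Part (a) belongs to the classical theory of compartmental systems \cite{MKO}.
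We include the proof because its estimate is needed later.

\begin{proof}
Let $x,x'$ be solutions with inputs $c,c'$, and sum $\dot x_i-\dot x_i'$ over
the indices where $x_i>x_i'$. Fluxes between two such indices cancel. Fluxes
between such an index and any other, and degradation terms, contribute
nonpositive amounts. Hence, almost everywhere,
\begin{equation}\label{l1}
\frac{d}{dt}\sum_i(x_i-x_i')^+\le(c-c')^+ .
\end{equation}
So solutions are unique forward in time and depend monotonically on the initial
state and the input. For equal inputs, $|x-x'|$ is nonincreasing. Since
$\frac d{dt}|x|\le c$, solutions exist for all $t\ge0$.

Let $\bar x$ be an equilibrium. By \eqref{l1} it is stable, and all solutions
with the same input are bounded. Each lies between the solutions that start at
$\min(x(0),\bar x)$ and $\max(x(0),\bar x)$. It is therefore enough to treat a
solution $x\ge\bar x$, the case $x\le\bar x$ being symmetric. Any solution $z$
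in its $\omega$-limit set satisfies $z\ge\bar x$ and has $|z-\bar x|$ constant.
Summing \eqref{chain} gives $\sum_i(\theta_i(z_i)-\theta_i(\bar x_i))=0$, so
$z_j\equiv\bar x_j$ for some $j$. The $j$th equation forces the neighbors of
$z_j$ to be at equilibrium too. Continuing along the chain gives
$z\equiv\bar x$, which proves (a).

By comparison, $\liminf c>C(y)$ implies $\liminf x\ge X(y)$, and
$\limsup c<C(y)$ implies $\limsup x\le X(y)$. This proves (b). It also proves
(c), once we show that $\limsup x_N\le y^*$ for every input when $y^*<\infty$.

For $j<N$, call the equations for $x_{j+1},\dots,x_N$ the {\em $j$th tail\/}.
They have the form \eqref{chain}, with input $\alpha_j(x_j)$ and with $\beta_j$
added to the first degradation rate. The arguments above apply to it, even if
it has only one variable. For the constant input $\alpha_j(X_j(y))$, its
equilibrium is $(X_{j+1}(y),\dots,X_N(y))$.

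If $y^*<\infty$, let $j<N$ be the largest index with $X_j(y^*)=\infty$. By
\eqref{rec}, $\alpha_j(\infty)$ is finite, and with this input the $j$th tail
has an equilibrium whose last coordinate is $y^*$. Since
$\alpha_j(x_j(t))\le\alpha_j(\infty)$, comparison gives $\limsup x_N\le y^*$.
\end{proof}

\section{Closing the Loop}

For Goldbeter's model we obtain the following.

\begin{proposition}\label{Pclosed}
Let all constants be positive and $n>1$. For any delay, all solutions are
bounded if an equilibrium exists, and none is bounded otherwise. An
equilibrium is GAS for every $\tau\ge0$ if and only if
\begin{equation}\label{Ggold}
\frac{n\bar P_N^{\,n}}{K_I^n+\bar P_N^{\,n}}
\Bigl(1+\frac{\bar M}{k_m}\Bigr)\Bigl(1+\frac{\bar P_2}{k_d}\Bigr)\le1,
\end{equation}
where bars denote equilibrium values.
\end{proposition}

This will follow from Theorems~\ref{bounded} and~\ref{gain}. Put
$\Psi(y)=\mu(C(y)/k_s)$. Equilibria of the closed loop correspond to roots
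$\bar y\in(0,y^*)$ of $\Psi(y)=h(y)$, through $\bar x=X(\bar y)$ and
$\bar M=C(\bar y)/k_s$. There is at most one, and it exists if and only if
\begin{equation}\label{exist}
h(y^*)<\Psi(y^*).
\end{equation}
Its {\em loop gain\/} is $G=|h'(\bar y)|/\Psi'(\bar y)$. In Goldbeter's model,
$P_2=k_2y/k_1$ and $k_sM=v_dP_2/(k_d+P_2)$ along the curve $X(y)$.
Logarithmic differentiation shows that $G$ is the left side of \eqref{Ggold}.

\subsubsection*{Boundedness}

\begin{theorem}\label{bounded}
Assume (H1) and (H2), and fix $\tau\ge0$. If \eqref{exist} holds, there is a
compact subset of $(0,\infty)^{N+2}$ in which $(M(t),x(t))$ eventually stays,
for every solution. If \eqref{exist} fails, then $|x(t)|\to\infty$ for every
solution.
\end{theorem}

\begin{proof}
Suppose that \eqref{exist} fails. By Theorem~\ref{open}(c),
$\liminf h(x_N)\ge h(y^*)>\Psi(y)$ for all $y<y^*$. Then \eqref{loop} gives
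$\liminf k_sM\ge c^*$. Hence $\liminf x\ge X(y)$ for all $y<y^*$, and
$|x(t)|\to\infty$.

Now suppose that \eqref{exist} holds. Fix $\bar y<y_1<y_2<y^*$, and put
$M_2=C(y_2)/k_s$ and $\delta=h(\bar y)-h(y_1)>0$. Note that
\begin{equation}\label{drain}
x_N(t-\tau)\ge y_1\ \text{ and }\ M(t)\ge\bar M
\quad\Longrightarrow\quad\dot M(t)\le-\delta .
\end{equation}
By Theorem~\ref{open}(a), we can choose $T>0$ with two properties:
\begin{itemize}
\item[(i)] The chain with input $C(y_2)$, and each $j$th tail with input
$\alpha_j(X_j(y_2))$, when started at zero, have $x_N(t)\ge y_1$ for all
$t\ge T$.
\item[(ii)] The chain with input $k_s\bar M$, started at any $\bar x+e_j$,
has $|x(T)-\bar x|\le1/2$.
\end{itemize}

We first bound $M$. Let $B=M_2+h(0)(T+\tau)$. If $t\ge T+\tau$ and $M(t)\ge B$,
then $M\ge M_2$ on $[t-T-\tau,t]$, because $\dot M\le h(0)$. By (i) and
\eqref{drain}, $\dot M(t)\le-\delta$. So $M\le B$ eventually, and we consider
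only such times from now on.

Let $V=\sum_i(x_i-\bar x_i)^+$. By \eqref{l1}, $\dot V\le k_sB$. We claim that
\begin{equation}\label{half}
M\le\bar M\text{ on }[s,s+T]\ \text{ and }\ x_j(s)\ge\bar x_j+1
\quad\Longrightarrow\quad V(s+T)\le V(s)-\tfrac12 .
\end{equation}
To see this, let $\xi,\xi'$ be the solutions with input $k_s\bar M$ that start
at $\max(x(s),\bar x)$ and $\bar x+e_j$. Then $x(s+T)\le\xi(T)$. By (ii) and
\eqref{l1},
\[
V(s+T)\le|\xi(T)-\bar x|\le|\xi(0)-\xi'(0)|+\tfrac12=V(s)-\tfrac12 .
\]

Put $T'=T+\tau+B/\delta$, choose an integer $m\ge2k_sBT'+2$, and let $W=T'+mT$.
By (H2), $\dot x_j\ge-\Lambda x_j$ for some constant $\Lambda$. Hence there is
an $R$ such that, whenever $V(t_0)\ge R$, one coordinate $x_j$ stays above
$X_j(y_2)+1$ throughout $[t_0,t_0+W]$. Then $x_N\ge y_1$ on $[t_0+T,t_0+W]$,
directly if $j=N$ and by (i) otherwise. By \eqref{drain}, $M\le\bar M$ on
$[t_0+T',t_0+W]$. Applying \eqref{half} $m$ times, we get
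\[
V(t_0+W)\le V(t_0)+k_sBT'-m/2\le V(t_0)-1 .
\]
It follows that eventually $V\le R+2k_sBW$.

Thus $x_N\le B'$ eventually, with $B'>\bar y$ independent of the solution. This
gives $\liminf M\ge\mu^{-1}(h(B'))>0$, and then $\liminf x\ge X(y)$ for a fixed
$y>0$.
\end{proof}

\subsubsection*{The Linearization}

Assume \eqref{exist}. Write $d=\mu'(\bar M)$, $\eta=|h'(\bar y)|$ and
$a_i=\alpha_i'(\bar x_i)$, and let $A$ be the Jacobian of \eqref{chain} at
$\bar x$. This matrix is tridiagonal with positive entries next to the diagonal,
so its eigenvalues are real. Its column sums are nonpositive and not all zero,
so the eigenvalues are negative. The characteristic equation of the closed loop
is $1+L(s)e^{-s\tau}=0$, where
\begin{equation}\label{L}
L(s)=\frac{\eta k_sa_0\cdots a_{N-1}}{(s+d)\det(sI-A)}
=\frac{G}{\prod_{j=1}^{N+2}(1+T_js)},\qquad T_j>0 .
\end{equation}
The identity $L(0)=G$ comes from differentiating the equilibrium equations.

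If $G\le1$, put $\tau_0=\infty$. If $G>1$, define $\omega_0>0$ and $\tau_0\in\R$
by
\[
|L(i\omega_0)|=1,\qquad \omega_0\tau_0+\sum_j\arctan(T_j\omega_0)=\pi .
\]

\begin{lemma}\label{roots}
For $0\le\tau\le\tau_0$, all characteristic roots have negative real part,
except for a simple pair $\pm i\omega_0$ when $\tau=\tau_0$. For $\tau\ge0$
with $\tau>\tau_0$, there is a root $\lambda=\sigma+i\omega$ with
$\sigma,\omega>0$ and
\begin{equation}\label{phase}
\omega\tau+\sum_j\arg(1+T_j\lambda)=\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=\sigma+i\omega$ be a root with $\sigma,\omega\ge0$. The left side
of \eqref{phase} is an odd multiple of $\pi$, so $\omega>0$. Also
$|L(i\omega)|\ge1$, so $G>1$ and $\omega\le\omega_0$. If $\tau\le\tau_0$, that
left side is at most $\pi$, with equality only for $\tau=\tau_0$ and
$\lambda=i\omega_0$. This root is simple, because the logarithmic derivative of
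$L(s)e^{-s\tau}$ has negative real part there.

Let $\tau>\tau_0$. Since $N+2\ge3$, equation \eqref{phase} determines a
continuous function $\omega(\sigma)>0$ for $\sigma\ge0$, and
$\omega(0)<\omega_0$. Along this curve $L(\lambda)e^{-\lambda\tau}$ is real and
negative. It starts below $-1$ and tends to $0$, so it takes the value $-1$.
\end{proof}

\subsubsection*{The Exact Small-Gain Condition}

\begin{theorem}\label{gain}
Assume (H1)--(H3) and \eqref{exist}. The equilibrium is GAS for every
$\tau\ge0$ if and only if $G\le1$.
\end{theorem}

The proof uses two lemmas. The first handles the reverse reactions and the
degradation terms. It rests on the fact that $Sf\ge0$ is preserved under sums
of increasing functions, which is familiar from the theory of monotone matrix
functions \cite{Don}.

\begin{lemma}\label{schw}
Under (H1)--(H3), $\Psi'>0$ and $S\Psi\ge0$ on $(0,y^*)$.
\end{lemma}

\begin{proof}
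Consider the class of functions with $f'>0$ and $Sf\ge0$. By the rule
$S(f\circ g)=(Sf\circ g)g'^2+Sg$, it is closed under composition and contains
each $\alpha_i^{-1}$. With $p_f=|f'|^{-1/2}$ we have $Sf=-2p_f''/p_f$, so
$Sf\ge0$ means that $p_f$ is concave. Now
$p_{f+g}=(p_f^{-2}+p_g^{-2})^{-1/2}$, and the right side is an increasing
concave function of $(p_f,p_g)$. So the class is closed under sums. By
\eqref{rec} it contains each $X_i$, each nonzero $C_i$, and $\Psi$.
\end{proof}

\begin{lemma}\label{twocycle}
Assume (H1)--(H3), \eqref{exist} and $G\le1$. If $0\le y_-\le y_+\le y^*$ and
\begin{equation}\label{pair}
\Psi(y_+)\le h(y_-),\qquad h(y_+)\le\Psi(y_-),
\end{equation}
then $y_-=y_+=\bar y$.
\end{lemma}

\begin{proof}
If $y_-\ge\bar y$ or $y_+\le\bar y$, the conclusion follows from monotonicity.
So suppose that $y_-<\bar y<y_+$. For $f=\Psi$ or $f=h$, put
\[
D_f^\pm=\frac{|f'(\bar y)|}{|f(y_\pm)-f(\bar y)|},\qquad
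E_f^\pm=\frac1{|y_\pm-\bar y|}\pm\frac{p_f'(\bar y)}{p_f(\bar y)} .
\]
If $p_f$ is replaced by its tangent line at $\bar y$, and that line is positive
between $\bar y$ and $y_\pm$, then integration of $|f'|=p_f^{-2}$ gives
$D_f^\pm=E_f^\pm$.

The function $p_\Psi$ is positive and concave, so $D_\Psi^\pm\le E_\Psi^\pm$.
The function $p_h$ is strictly convex, so $D_h^->E_h^-$ and $D_h^+\ge E_h^+$.
These last two inequalities are trivial when the right side is nonpositive, and
the case $y_+=\infty$ follows by taking limits. The sum $E_f^++E_f^-$ does not
depend on $f$. Therefore
\[
D_\Psi^++D_\Psi^-<D_h^++D_h^- .
\]
But \eqref{pair} says that $D_h^\mp\le G\,D_\Psi^\pm$. This forces $G>1$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gain}]
If $G>1$, the equilibrium is unstable for $\tau>\tau_0$ by Lemma~\ref{roots}.
If $G\le1$, the same lemma gives local asymptotic stability for every delay.

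For a given solution, let $y_-,y_+$ and $M_-,M_+$ be the lower and upper limits
of $x_N$ and $M$. They are finite by Theorem~\ref{bounded}. Equation
\eqref{loop} and Theorem~\ref{open}(c) give
\begin{equation}\label{fluct}
h(y_+)\le\mu(M_-)\le\mu(M_+)\le h(y_-),\qquad
k(k_sM_-)\le y_-\le y_+\le k(k_sM_+).
\end{equation}
Since $C(k(c))=\min(c,c^*)$, we get $\Psi(y_+)\le h(y_-)$. This excludes
$y_-=y^*$, by \eqref{exist}. Hence $k_sM_-\le C(y_-)$, and so
$h(y_+)\le\Psi(y_-)$. We have shown that \eqref{pair} holds, whatever the value
of $G$.

If $G\le1$, Lemma~\ref{twocycle} gives $x_N\to\bar y$. Then $M\to\bar M$ by
\eqref{fluct}, and $x\to\bar x$ by comparison.
\end{proof}

\section{Beyond the Small-Gain Condition}

When $G>1$ the small-gain test fails, but the equilibrium remains locally stable
for $\tau<\tau_0$. We show that, near the threshold, it remains globally stable
as well.

\begin{theorem}\label{beyond}
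Assume (H1)--(H3) with $h=vh_1$, where $v>0$ is a parameter. Suppose that for
$v=v^*$ the equilibrium exists and has $G=1$. Then there is an $\varepsilon>0$
such that, for $|v-v^*|<\varepsilon$ and every $\tau\ge0$, the equilibrium is
GAS if and only if $\tau\le\tau_0(v)$.
\end{theorem}

We use the Poincar\'e--Bendixson theorem in the following form, valid under
(H1), (H2) and \eqref{exist}.
\begin{itemize}
\item[(PB)] An $\omega$-limit set that does not contain the equilibrium is a
nonconstant periodic orbit. If $\tau>0$ and an $\omega$-limit set is not such
an orbit, then every solution in it converges to the equilibrium.
\end{itemize}
For $\tau>0$ this is \cite[Theorem 2.1]{MS2}. That theorem applies to bounded
solutions of $C^1$ systems in which each variable depends strictly
monotonically on its successor around a loop, with a delay in the closing link,
and nondecreasingly on its predecessor along the chain. Here the order is
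$x_N,\dots,x_0,M$. By Theorem~\ref{bounded}, only the rates on a compact subset
of $(0,\infty)$ matter. For $\tau=0$, the Jacobian in the open orthant is
irreducible and tridiagonal with nonnegative off-diagonal entries, apart from
one negative corner entry. The system is thus strongly $2$-cooperative, and the
assertion is proved in \cite{WM}.

The main step is to exclude periodic solutions, uniformly in the delay. We
combine the period-doubling normal form, used for long delays in \cite{CHH},
with a multiplier in the spirit of the off-axis circle criterion \cite{CN}.

\begin{lemma}\label{noper}
Under the hypotheses of Theorem~\ref{beyond}, if $v$ is sufficiently close to
$v^*$ and $0\le\tau\le\tau_0(v)$, there is no nonconstant periodic solution.
\end{lemma}

\begin{proof}
Suppose that such solutions exist along a sequence $v\to v^*$. By
Theorem~\ref{gain}, $G>1$ along the sequence. Also $G\to1$, $\omega_0\to0$ and
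$\tau_0\to\infty$, while the $T_j$ have positive limits. The symbols $O$ and
$o$ refer to this sequence, and do not depend on the delay or the period.

We write $\langle f,g\rangle$ for the mean of $fg$ over a period, and
$\|\cdot\|_p$ for the corresponding norms. Fourier coefficients are indexed by
the angular frequency $\nu$. We also write $L$ for the convolution operator
with symbol $L(i\nu)$.

\medskip\noindent{\em Step 1: the solutions are small.}
The minimum and maximum of $x_N$ satisfy \eqref{pair}. Their limit points in
$[0,y^*]$ satisfy \eqref{pair} for $v=v^*$, and so equal $\bar y(v^*)$ by
Lemma~\ref{twocycle}. By \eqref{fluct} and comparison,
$\xi=(M-\bar M,x-\bar x)$ tends to zero uniformly.

\medskip\noindent{\em Step 2: an expansion.}
The map $g=\Psi^{-1}\circ h$ has $g'(\bar y)=-G$, and $Sg<0$ by
Lemma~\ref{schw}. Put $\phi(u)=\bar y+u+\gamma u^2$ with
$\gamma=g''(\bar y)/(2G+2G^2)$. Then
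\[
\phi^{-1}(g(\phi(u)))=-Gu+\kappa u^3+O(u^4).
\]
Taking Schwarzians at $0$ gives $-6\kappa/G=Sg(\bar y)+(1-G^2)S\phi(0)$. So
$\kappa$ has a positive limit.

Define $u(t)$ by $x_N(t)=\phi(u(t))$, and put $U(t)=u(t-\tau)$ and
$\varrho=\|u\|_4$. We have $\varrho>0$, since $x_N\equiv\bar y$ would make the
periodic solution constant. The equations take the form
\[
\dot\xi=\mathcal A\xi+bU+f(\xi,U),
\]
where $\mathcal A$ converges to a Hurwitz matrix and $f$ has no constant or
linear terms. With $E(s)=e^{\mathcal As}$ for $s\ge0$, we get
$\xi=E*(bU+f(\xi,U))$. By Step 1 the nonlinear term can be absorbed, so
$\|\xi\|_p=O(\|u\|_p)$.

Let $f_2,f_3$ be the symmetric forms giving the quadratic and cubic terms of
$f$. Define
\[
\xi_1=E*bU,\qquad \xi_2=E*f_2(\zeta_1,\zeta_1),\qquad
\xi_3=E*\bigl(2f_2(\zeta_1,\zeta_2)+f_3(\zeta_1,\zeta_1,\zeta_1)\bigr),
\]
where $\zeta_1=(\xi_1,U)$ and $\zeta_2=(\xi_2,0)$. H\"older's inequality gives,
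successively for $j=1,2,3$,
\[
\|\xi-\xi_1-\dots-\xi_j\|_p=O\bigl(\|u\|_{(j+1)p}^{j+1}\bigr).
\]
Substituting into the Taylor expansion of $u=\phi^{-1}(x_N)$, we obtain
\begin{equation}\label{volt}
r:=u+LU=Q(U,U)+R(U,U,U)+e,\qquad \|e\|_p=O(\|u\|_{4p}^4).
\end{equation}
Here $Q(F_1,F_2)(t)=\int F_1(t-s_1)F_2(t-s_2)\,dm_2(s)$, and $R$ is defined in
the same way by a measure $m_3$ on $\R^3$. These signed measures are built from
point masses and the exponentially decaying kernel $E$. They do not depend on
$\tau$ or on the solution, and $\int(1+|s|)\,d|m_j|=O(1)$. The same expansion
applies to the open loop with a small constant input $U$, whose output is
$\phi^{-1}(g(\phi(U)))$. Hence $m_2$ has total mass $0$, and $m_3$ has total
mass $\kappa$.

\medskip\noindent{\em Step 3: the solutions vary slowly.}
For $p\ge4$ we have $\|u\|_p^p\le\|u\|_\infty^{p-4}\varrho^4$, and
$\|u\|_\infty\to0$. So \eqref{volt} gives $\|r\|_4=o(\varrho)$. Iterating
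$u=-LU+r$ yields
\[
u=(-L)^mu(\cdot-m\tau)+\sum_{j<m}(-L)^jr(\cdot-j\tau).
\]
By \eqref{L}, the kernel of $L^m$ is $G^m$ times a probability density. This
density has a gamma density of shape $m$ and scale $T_1$ as a convolution
factor. The latter is unimodal with maximum $O(m^{-1/2})$, so its total
variation is $O(m^{-1/2})$. Therefore
\[
\|u(\cdot-s)-u\|_4\le O(1)\,G^m|s|\,m^{-1/2}\varrho+2mG^m\|r\|_4 .
\]
Letting first $v\to v^*$ and then $m\to\infty$, we find
\[
\sup_s\frac{\|u(\cdot-s)-u\|_4}{1+|s|}=o(\varrho).
\]
The same holds for $U$. In view of the total masses of the kernels, it follows
that
\[
\|LU-U\|_4=o(\varrho),\quad \|Q(U,U)\|_2=o(\varrho^2),\quad
\|R(U,U,U)-\kappa U^3\|_{4/3}=o(\varrho^3).
\]
In particular, $\|u+U\|_4=o(\varrho)$. The interpolation inequality at the start
of this step also gives $\|u\|_6^3+\|u\|_8^4=o(\varrho^2)$ and
$\|u\|_{16/3}^4=o(\varrho^3)$. From \eqref{volt} we conclude that
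\begin{equation}\label{rest}
\|r\|_2=o(\varrho^2),\qquad \|r-Q(U,U)+\kappa u^3\|_{4/3}=o(\varrho^3).
\end{equation}

\medskip\noindent{\em Step 4: a multiplier.}
We have $\hat r(\nu)=(1+Z(\nu))\hat u(\nu)$, where
\[
Z(\nu)=|L(i\nu)|e^{-i\Phi(\nu)},\qquad \Phi(\nu)=\nu\tau+\sum_j\arctan(T_j\nu).
\]
Let $H$ have symbol $-i\,\mathrm{sgn}\,\nu$ for $|\nu|<\omega_0$, and $0$
otherwise. By the theorem of M.~Riesz \cite[Ch.~VII]{Zyg}, its norm on $L^4$ is
bounded by an absolute constant. Let $q_0$ be a common Lipschitz constant of the
functions $\nu\mapsto|L(i\nu)|$, and put
\[
q=\frac{\pi q_0}{2\tau_0}=o(1),\qquad w=u+qHu .
\]
We claim that
\begin{equation}\label{pos}
\langle w,r\rangle\ge0 .
\end{equation}

By Parseval's identity and symmetry, it suffices to check the coefficient of
$|\hat u(\nu)|^2$ for $\nu\ge0$. For $\nu=0$ and for $\nu\ge\omega_0$, it is
$1+\mathrm{Re}\,Z\ge0$. For $0<\nu<\omega_0$, it is
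\[
1+|L(i\nu)|\,(\cos\Phi+q\sin\Phi).
\]
The assumption $\tau\le\tau_0$ gives $0<\Phi\le\pi-\tau_0(\omega_0-\nu)$. If
$\Phi\le\pi/2$, the coefficient is positive. Otherwise
$q\sin\Phi\ge\frac{2q}\pi(\pi-\Phi)\ge q_0(\omega_0-\nu)$, while
$1\le|L(i\nu)|\le1+q_0(\omega_0-\nu)$. So the coefficient is again nonnegative,
and \eqref{pos} holds.

\medskip\noindent{\em Step 5: the quadratic term is negligible.}
Fix a smooth, even, $2\pi$-periodic function $\chi$ with values in $[0,1]$,
equal to $1$ within $\pi/6$ of the odd multiples of $\pi$, and supported within
$\pi/4$ of them. Let $\Pi$ have symbol $\chi(\nu\tau)$. Expanding $\chi$ in its
Fourier series writes $\Pi$ as an absolutely convergent combination of shifts.
So its norm on $L^4$ is $O(1)$.

Choose a fixed $\nu_1>0$ so that, far enough along the sequence,
$|L(i\nu)-1|\le1/4$ for $|\nu|\le\nu_1$. Where $\chi(\nu\tau)\ne1$ we have
$|1+e^{-i\nu\tau}|>1/2$, and hence $|1+Z|>1/4$ if $|\nu|\le\nu_1$. For
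$|\nu|\ge\nu_1$, the modulus $|Z|$ is eventually bounded by a constant less than
$1$, because $G\to1$. By \eqref{rest},
\[
\|u-\Pi u\|_2=O(\|r\|_2)=o(\varrho^2).
\]
Consider the trilinear form
\[
B(F_1,F_2,F_3)=\bigl\langle F_1+qHF_1,\;Q(F_2(\cdot-\tau),F_3(\cdot-\tau))\bigr\rangle .
\]
It is bounded by $O(1)$ times the $L^2$ norm of any one argument and the $L^4$
norms of the other two. No three frequencies of $\Pi u$ add up to zero, since
$\tau$ times their sum is within $3\pi/4$ of an odd multiple of $\pi$. Thus
$B(\Pi u,\Pi u,\Pi u)=0$. Replacing one argument at a time, we get
\[
\langle w,Q(U,U)\rangle=B(u,u,u)=o(\varrho^4).
\]
Since $\|w-u\|_4=o(\varrho)$, estimate \eqref{rest} now gives
$\langle w,r\rangle=-\kappa\varrho^4+o(\varrho^4)<0$. This contradicts
\eqref{pos}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{beyond}]
Take $\varepsilon$ so small that \eqref{exist} holds, $\tau_0>0$, and
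Lemma~\ref{noper} applies. For $\tau>\tau_0$ the equilibrium is unstable. For
$\tau\le\tau_0$, Lemma~\ref{noper} and (PB) show that every $\omega$-limit set
contains the equilibrium. So it suffices to prove local asymptotic stability,
which Lemma~\ref{roots} gives for $\tau<\tau_0$.

For $\tau=\tau_0<\infty$, rescale time to make the delay equal to one, and treat
$\tau$ as a parameter. By Lemma~\ref{roots} and center manifold theory
\cite[Ch.~10]{HVL}, local stability is decided by a family of planar systems
with a focus at the origin. Let $P(\rho,\tau)$ be their return map on a
half-line. It is defined and continuous on a set
$(0,\rho_1]\times[\tau_0-\delta,\tau_0]$, where it has no fixed points by
Lemma~\ref{noper}. For $\tau<\tau_0$ and small $\rho$ we have
$P(\rho,\tau)<\rho$. By connectedness this inequality holds on the whole set.
Hence the equilibrium is asymptotically stable at $\tau=\tau_0$ too.
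\end{proof}

\section{Oscillations}

Past the critical delay, Theorem~\ref{bounded} supplies the compactness needed
to describe the solutions. The cone of states with at most one sign change is a
standard tool here. It is used in \cite{MW} for scalar delay equations, and in
\cite{ILW,KGM} to obtain periodic orbits of feedback loops under boundedness
hypotheses.

\begin{theorem}\label{osc}
Assume (H1), (H2) and \eqref{exist}, and let $\tau\ge0$ satisfy $\tau>\tau_0$.
Then there is a nonconstant periodic solution.

If $\tau>0$, let $\mathcal B$ be the set of initial states whose $\omega$-limit
set is not a nonconstant periodic orbit. Then $\mathcal B$ is nowhere dense.
Moreover, for any given values of the remaining initial data, at most one pair
$(M(0),x_0(0))$ gives a state in $\mathcal B$.
\end{theorem}

\begin{proof}
Let $\tau>0$. For a solution starting in $\mathcal B$, (PB) shows that the only
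invariant probability measure on its $\omega$-limit set is the point mass at the
equilibrium. Hence the time average of its distance from the equilibrium tends
to zero.

Let $z=(z_{-1},z_0,\dots,z_N)$ be the difference of two such solutions, with
$z_{-1}$ the $M$-component, and put $z_P=(z_0,\dots,z_N)$. Then
\[
\dot z_{-1}=-d(t)z_{-1}-\eta(t-\tau)z_N(t-\tau),\qquad
\dot z_P=A(t)z_P+k_sz_{-1}e_0 .
\]
The coefficients are bounded and continuous, $\eta(t)\ge0$, and $A(t)$ is
tridiagonal with nonnegative off-diagonal entries. Their distances from $d$,
$\eta$ and $A$ have time average zero.

Suppose that at $t=0$ the list
\begin{equation}\label{list}
z_{-1}(t),\ z_0(t),\ \dots,\ z_N(t),\quad
z_N(s)\ \ (s\text{ decreasing from }t\text{ to }t-\tau)
\end{equation}
has at most one sign change. Then the same is true for all $t\ge0$. This is the
lowest level of the discrete Lyapunov function of \cite[Theorem 2.1]{MS1}; for
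$\tau=0$, see \cite{WM}.

Put $\rho(t)=\exp\int_0^t(d(s)-d)\,ds$ for $t\ge0$, and $\rho=1$ for $t\le0$.
Then $\rho(t)=e^{o(t)}$. The function $\zeta=\rho z$ satisfies the same
equations, with $d(t)$ replaced by $d$, with $A(t)$ replaced by
$\tilde A(t)=A(t)+(d(t)-d)I$, and with $\eta(t)$ replaced by
$\tilde\eta(t)=\eta(t)\rho(t+\tau)/\rho(t)$. The new coefficients have the same
properties as the old ones.

Take $\lambda=\sigma+i\omega$ from Lemma~\ref{roots}. Define
\[
r_0=\lambda-A_{00},\qquad
r_i=\lambda-A_{ii}-\frac{A_{i,i-1}A_{i-1,i}}{r_{i-1}}\quad(1\le i\le N),
\]
and put $l_{-1}=1$, $l_0=(\lambda+d)/k_s$, and $l_{i+1}=l_ir_i/a_i$ for
$0\le i<N$. Then $\prod_ir_i=\det(\lambda I-A)$, and the characteristic equation
reads $l_Nr_N=-\eta e^{-\lambda\tau}$.

By induction, each $r_i$ has positive imaginary part, and this holds for any
$\lambda$ in the upper half-plane. By continuity from large real parts,
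$\sum_i\arg r_i$ equals the sum of $\arg(\lambda-\lambda_j)$ over the
eigenvalues $\lambda_j$ of $A$. Hence \eqref{phase} gives
\begin{equation}\label{args}
0=\arg l_{-1}<\arg l_0<\dots<\arg l_N<\pi-\omega\tau .
\end{equation}
Define
\[
\ell(t)=\sum_{i=-1}^Nl_i\zeta_i(t)
-\int_{t-\tau}^te^{\lambda(t-\tau-s)}\tilde\eta(s)\zeta_N(s)\,ds .
\]
Differentiation gives
\begin{equation}\label{ell}
\dot\ell-\lambda\ell=(l_0,\dots,l_N)(\tilde A(t)-A)\zeta_P
-e^{-\lambda\tau}(\tilde\eta(t)-\eta)\zeta_N .
\end{equation}

Along the list \eqref{list}, the arguments of the weights in $\ell$ increase
from $0$ to $\pi$. Those of the history fill $[\pi-\omega\tau,\pi]$. So we can
choose an angle $\psi$ such that all terms of $\mathrm{Im}(e^{-i\psi}\ell)$ have
the same sign. We may take $\psi$ either at the midpoint of a gap in
\eqref{args} or in $[\pi-\omega\tau,\pi]$. Then $|\sin(\arg l_i-\psi)|$ has a
fixed positive lower bound for $i\ge0$. Thus $|\zeta_P|\le K|\ell|$ for a
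constant $K$.

By \eqref{ell}, $|\dot\ell-\lambda\ell|\le\epsilon(t)|\ell|$, where $\epsilon$
has time average zero. It follows that
$|\ell(t)|\ge|\ell(0)|e^{\sigma t-o(t)}$. But $z$ is bounded, so
$|\ell(t)|\le e^{o(t)}$. Hence $\ell(0)=0$, and therefore $z_P(0)=0$.

Consequently, no two states of $\mathcal B$ have a strictly positive difference,
and $\mathcal B$ is dense in no open set. If two states of $\mathcal B$ differ
only in $M(0)$ and $x_0(0)$, then \eqref{list} has at most one sign change. We
get $z_0(0)=0$, and then $z_{-1}(0)=\ell(0)=0$. This proves the theorem for
$\tau>0$.

For $\tau=0$ we argue as in \cite{KGM}. Let $z$ be the difference between the
solution starting at $(\bar M+1,\bar x)$ and the equilibrium, and define $\ell$
with $\rho\equiv1$. Now $|\ell|$ is comparable to $|z|$, and \eqref{ell} holds
with the extra term $-(d(t)-d)z_{-1}$. So $|\ell|$ increases whenever it is
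small. The solution stays away from the equilibrium, and (PB) gives a periodic
orbit.
\end{proof}

\section{Goldbeter's Constants}\label{numbers}

\begin{proposition}
Take the constants in the table, and let $v_s>0$.
\begin{itemize}
\item[(a)] For every $v_s$ and every delay, there is a unique equilibrium and
all solutions are bounded.
\item[(b)] The equilibrium is GAS for all delays if and only if $v_s\le v^*$,
where $0.4970<v^*<0.4971$.
\item[(c)] For every $\bar v$ there is a $\tau_1$ such that, for $v_s\le\bar v$
and $\tau\ge\tau_1$, the equilibrium is GAS if and only if no characteristic
root has positive real part.
\item[(d)] The conclusions of Theorem~\ref{osc} hold for $v_s=0.5$ and
$\tau\ge91$, and for $v_s=0.76$ and every $\tau\ge0$.
\end{itemize}
\end{proposition}

In particular, (d) proves that there are oscillations at $v_s=0.5$ and
$\tau=100$, the case simulated in \cite{AS03}.

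\begin{proof}
Since $v_d+V_4<V_3$ and $v_d+V_2<V_1$, we have $y^*=\infty$. As $h(\infty)=0$,
condition \eqref{exist} holds, which gives (a). Writing $y=\bar P_N$, we find
\[
v_s=\frac{845\,y\,(1+y^4)}{76+1560\,y},\qquad
G=\frac{4y^4}{1+y^4}\Bigl(1+\frac{390}{19}\,y\Bigr).
\]
Both are increasing in $y$. The equation $G=1$ reads $1560y^5+57y^4=19$, and its
positive root lies between $0.4070$ and $0.4071$. The corresponding values of
$v_s$ are $0.49703\ldots$ and $0.49706\ldots$. So Theorem~\ref{gain} gives (b).

For (c), use Theorems~\ref{gain} and~\ref{beyond} when $v_s<v^*+\varepsilon$.
On $[v^*+\varepsilon,\bar v]$ the continuous function $\tau_0$ is bounded, and
we take $\tau_1$ larger than its maximum.

For $v_s=0.5$ we have $0.418<y<0.419$. Put $b_i=\beta_i'(\bar x_{i+1})$ and
$\vartheta=\theta_2'(\bar P_2)$. On this interval,
\begin{gather*}
G>1.135,\qquad 1/d<12,\qquad \vartheta>0.8,\\
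a_0>0.87,\qquad a_1>1.7,\qquad b_0<0.54,\qquad b_1<0.96 .
\end{gather*}
The four $T_j$ that belong to $A$ add up to the trace of $-A^{-1}$, which is
\[
\frac{1+b_0t_1}{a_0}+t_1+\frac1\vartheta+\frac{1+k_1/\vartheta}{k_2}<8,
\qquad\text{where }t_1=\frac{1+b_1/\vartheta}{a_1}.
\]
Hence $\sum_jT_j^2<12^2+8^2=208$. From $|L(i\omega_0)|=1$ we get
$\omega_0^2\sum_jT_j^2\ge2\ln G>1/4$. Therefore
$\tau_0<\pi/\omega_0<2\pi\sqrt{208}<91$.

For $v_s=0.76$ we have $0.834<y<0.835$. At $\tau=0$ the characteristic
polynomial $\sum_jp_js^j$ is
\[
s^5+6.87s^4+12.52s^3+6.27s^2+0.727s+0.581,
\]
with relative error below $1\%$ in each coefficient. If no root had positive
real part, the Routh--Hurwitz conditions for the reversed polynomial would give
$p_1p_2\ge p_0p_3$. But $p_1p_2<4.7$ and $p_0p_3>7$. By Lemma~\ref{roots},
$\tau_0<0$, which completes (d).
\end{proof}

\end{document}
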